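# When Do Composed Maximum Entropy Skills Interfere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy skills can be combined by adding their soft Q-functions. Existing guarantees charge for every disagreement between the skills, so they cannot show that running two skills together costs no more than running them separately. We show that the answer depends on how the robot is actuated. Under velocity control, the cost of adding two convex skills exceeds the sum of their optimal costs by at most the square of their *mean* disagreement. For $K$ convex tasks with a common center of symmetry there is no excess at all, in any dimension and at any temperature. The composed policy is then within a factor $K$ of optimal. This factor is sharp, and averaging the Q-functions instead of adding them gives no constant factor. We also determine all controllable linear systems on which composing optimal quadratic skills is always stable. On every such system with at least two inputs and more states than inputs, two optimal skills with almost identical mean actions can compose into an arbitrarily unstable policy.

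## I. INTRODUCTION

A robot that has learned several skills should be able to use them simultaneously without further training. Haarnoja et al. [1] proposed to achieve this by combining soft Q-functions additively. In one of their experiments, an arm learns to push a disk to a vertical line and, separately, to a horizontal line, and the combined policy finds the intersection. Their theory does not explain this success. It bounds the loss by the divergence between the two policies, and policies for different lines disagree almost everywhere. Much of that disagreement is harmless, because each skill corrects an error that the other ignores. When do composed skills actually get in each other's way?

We measure this by comparing the cost of the composed policy with the sum of the optimal costs of its constituent tasks, and we call the excess *interference*. It vanishes for skills that control independent coordinates. Skills that share coordinates may pull in opposite directions at some states, even if they have a common goal, so its sign is not apparent in general.

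Our first contribution is to bound interference for velocity-controlled robots. The bound for two tasks allows arbitrary obstacles. For convex tasks it depends only on the squared mean of the disagreement, so disagreements at different states cancel. For any number of symmetric convex tasks, interference is never positive. Our second contribution is a classification of the linear systems on which composition preserves stability. It shows that these guarantees cannot extend to general dynamics: they already fail for a force-controlled point mass in the plane.

## II. RELATED WORK

The analysis in [1] bounds the regret of averaged Q-functions by an accumulated Rényi divergence. Hunt et al. [2] turn this estimate into an exact correction, which requires solving a further Bellman equation. Adamczyk et al. [3] bound values and regret for many composition rules in terms of the values of auxiliary tasks. Urain et al. [4] study how the error of additive composition grows with the horizon. These results apply to more general dynamics than our positive results. To our knowledge, none determines the sign of interference or gives an approximation ratio that is independent of the divergence.

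Our setting is that of linearly solvable control [5], where average-reward skills are principal eigenfunctions. Lieb [6] used products of translated eigenfunctions to bound the Dirichlet eigenvalue of an intersection, and our use of translations follows his idea. Subadditivity of that eigenvalue for symmetric convex bodies is known; see Faifman and Polterovich [7] for recent refinements and for earlier work of Schmuckenschläger. The continuous-time analogue of our symmetric bound belongs to this line of work. We need to evaluate a particular, locally normalized policy in discrete time, and we also treat discounting and tasks without symmetry.

A convex combination of stabilizing controllers can be unstable [8], merging control Lyapunov functions requires compatibility conditions [9], and matrix-weighted averages can leave the convex hull of their arguments [10]. In our problem the controllers must be optimal and their Q-functions dictate the weights. We decide stability under these constraints for every controllable system. For one input we use Kalman's frequency-domain description of optimal controllers [11].

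## III. PRELIMINARIES

### A. Notation

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $G,G_1,G_2,\dots$ be independent samples from it. Write $P_tf(x)=\mathbb E f(x+\sqrt t\,G)$ and $P=P_1$. Norms and inner products of functions are those of $L^2(dx)$. A matrix or polynomial is *stable* if its eigenvalues or roots lie in the open unit disk.

### B. Soft Q-Functions under Velocity Control

The dynamics are $s'=s+a$ in $\mathbb R^d$. Task $i\in\{1,\dots,K\}$ has reward $r_i(s,a)=-c_i(s+a)$, where $c_i:\mathbb R^d\to[0,\infty]$ is measurable. We assume that the tasks jointly confine the robot:
$$0<\int(1+|x|^2)\,e^{-\sum_i c_i(x)}\,dx<\infty .$$
All tasks share the action penalty $\frac12|a|^2$. Together with the entropy bonus, it contributes $-\mathrm{KL}(\pi(\cdot|s)\,\|\,\phi)$ per step, after dropping a constant. Any temperature and any positive definite penalty reduce to this case by scaling rewards and changing coordinates.

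The soft Bellman equations are
$$Q_i^*(s,a)=r_i(s,a)-g_i+\gamma V_i^*(s+a),\qquad V_i^*(s)=\log\int e^{Q_i^*(s,a)}\phi(a)\,da. \tag{1}$$
For $0<\gamma<1$ we set $g_i=0$. For $\gamma=1$, $g_i$ is the optimal average return. In that case we assume that $c_i$ depends only on the orthogonal projection onto a subspace on which $e^{-c_i}$ is integrable. Then $e^{g_i}$ is the simple top eigenvalue of the compact operator $e^{-c_i/2}Pe^{-c_i/2}$ on that subspace, as in [5].

In both cases,
$$Q_i^*(s,a)=\log\psi_i(s+a),\qquad V_i^*=\log P\psi_i,\qquad \psi_i\le\text{const}\cdot e^{-c_i}.$$
Put $\psi=\prod_i\psi_i$. Adding the Q-functions, or averaging them as in the analysis of [1], gives respectively
$$\pi_+(a|s)\propto\phi(a)\,\psi(s+a),\qquad \pi_\Sigma(a|s)\propto\phi(a)\,\psi(s+a)^{1/K}.$$

### C. Quadratic Tasks for Linear Systems

Let $s'=As+Ba$, with $s\in\mathbb R^n$, $a\in\mathbb R^m$, $\operatorname{rank}B=m$, and $(A,B)$ controllable. A *quadratic task* has reward $-\frac12(s^\top Ws+a^\top Ra)$ with $W,R\succ0$, and the usual entropy bonus. We absorb the discount by replacing $(A,B)$ with $(\sqrt\gamma A,\sqrt\gamma B)$.

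If $X$ is the Riccati solution, the optimal policy is Gaussian with mean $-F(X,R)s$, where
$$F(X,R)=(R+B^\top XB)^{-1}B^\top XA.$$
At every temperature, both the sum and the average of the Q-functions give the gain $F_\Sigma=F(\sum_iX_i,\sum_iR_i)$.

### D. Log-Concavity

We use two published inequalities.

- *Prékopa's theorem* [12]: integrating a log-concave function over some of its variables gives a log-concave function of the others.
- *The Gaussian correlation inequality* [13]: $\mathbb E[f(G)g(G)]\ge\mathbb Ef(G)\,\mathbb Eg(G)$ for even log-concave $f,g\ge0$.

The function $V_i^*$ is the pointwise limit of value iteration, with normalization when $\gamma=1$. By Prékopa's theorem, $\psi_i$ is therefore log-concave when $c_i$ is convex, an argument that goes back to Brascamp and Lieb [14]. Likewise, $\psi_i$ is even when $c_i$ is even.

## IV. INTERFERENCE BETWEEN MAXIMUM ENTROPY POLICIES

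We first express interference under velocity control as an integral, and then bound it. Afterwards we turn to other linear systems.

### A. Measuring Interference

Let $\mu$ be the stationary distribution of $\pi_+$. Let $J(\pi_+)$ be its stationary soft return per step for the compound reward $r_{\mathcal C}=\sum_ir_i$. The best normalized return on task $i$ alone, from the same initial distribution, is
$$J_i^*=g_i+(1-\gamma)\,\mathbb E_\mu V_i^* .$$
Define $J_{\mathcal C}^*$ in the same way for $r_{\mathcal C}$. Since costs are nonnegative,
$$J(\pi_+)\le J_{\mathcal C}^*\le\min_iJ_i^*\le0, \tag{2}$$
and we refer to $|J|$ as a cost. The interference is
$$\mathcal I=|J(\pi_+)|-\sum_i|J_i^*|.$$

**Lemma 1.** *We have $\mu\propto\psi P\psi$ and*
$$\mathcal I=\mathbb E_\mu\log\frac{\prod_iP\psi_i}{P\psi}\le\log\frac{\int\prod_i\psi_iP\psi_i}{\int\psi P\psi}.$$

*Proof:* See Appendix A.

In the numerator every skill takes its own Gaussian step from a common state. In the denominator all skills take the same step.

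### B. Bounding Interference under Velocity Control

For two tasks, let $\psi^y(x)=\psi_1(x+y)\psi_2(x)$ and $Z(y)=\int\psi^yP\psi^y$. This measures the overlap of the skills when one is displaced by $y$.

**Theorem 1.** *For any two tasks,*
$$\mathcal I\le\frac12\log\frac{\mathbb E Z(G)}{Z(0)}. \tag{3}$$
*If $c_1$ and $c_2$ are finite, convex, and of polynomial growth, then*
$$\mathcal I\le\Delta:=\frac14\Big|\,\mathbb E_{s\sim\mu,\,a\sim\pi_+}\nabla_a\big(Q_1^*-Q_2^*\big)(s,a)\Big|^2, \tag{4}$$
*and hence $|J(\pi_+)|\le2|J_{\mathcal C}^*|+\Delta$. The constant $\frac14$ in (4) is best possible.*

*Proof:* See Appendix B, and Section V-A for sharpness.

By (3), two skills can interfere only if a random displacement improves their overlap. In (4), the vector $\nabla_a(Q_1^*-Q_2^*)$ equals $\nabla_a\log(\pi_1^*/\pi_2^*)$. A divergence of Fisher type would square this vector and then average it. Here the average comes first, so convex skills only need to agree in the mean. Symmetry forces that agreement, and it also lets us treat any number of tasks.

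**Theorem 2.** *Let $c_1,\dots,c_K$ be convex and symmetric about a common point. Then $\mathcal I\le0$, and*
$$|J(\pi_+)|\le\sum_i|J_i^*|\le K\,|J_{\mathcal C}^*|.$$
*The approximation factor $K$ is best possible for every $K$. For the averaged policy $\pi_\Sigma$, the ratio of its cost to the optimal cost is unbounded, even over pairs of such tasks for which $\pi_+$ is exactly optimal.*

*Proof:* See Appendix C.

The last claim uses hard constraints, for which the sum and the average of the rewards coincide. Averaging weakens each skill's response to its own constraint, and the robot then needs large corrections near the boundary.

If each Q-function carries its own copy of the action penalty, their sum gives the narrower policy proportional to $\phi(a)^K\psi(s+a)$. For this rule symmetry is unnecessary for every $K$.

**Proposition 1.** *Define $\mu$ and $\mathcal I$ for this policy, charging it relative entropy with respect to $\mathcal N(0,I/K)$. If all $c_i$ are finite, convex, and of polynomial growth, then $\mathcal I\le\frac12\sum_i|\mathbb E\nabla_aQ_i^*|^2$, where the expectation is stationary.*

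*Proof:* See Appendix D.

### C. Systems on Which Composition Is Stable

Call $(A,B)$ *composable* if $A-BF_\Sigma$ is stable for every finite family of quadratic tasks. This asks very little, since all such tasks have the same goal. If the spectral radius exceeds one, the policy's own noise excites the unstable mode, and its return is $-\infty$ from every state.

**Theorem 3.** *A system is composable if and only if one of the following holds.*

1. *$m=n$ and $A$ is a multiple of the identity.*
2. *$m=1$ and $n=2$.*
3. *$m=1$, $n=3$, and either $\det A=0$ or $A$ passes the following test. Change the sign of $A$, if necessary, so that $\chi(z)=\det(zI-A)$ has $\chi(0)>0$. Then, for all $0<t<1$ and $0<\beta<4(1-t)$,*
$$\min_{|z|=1}\Big(\chi(0)\,\big|(z-1)^2(z+t)+\beta z^2\big|^2-t\,|\chi(z)|^2\Big)\le0. \tag{5}$$

*On every other system, two tasks suffice to make the spectral radius exceed one. If $n>m\ge2$, the radius can be arbitrarily large while the two tasks share any prescribed $R$ and have arbitrarily close optimal gains. This last statement also holds when the shared penalty is counted only once.*

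*Proof:* See Appendix E.

Thus, with several actuators, only the systems $s'=\lambda s+Ba$ with invertible $B$ are composable. Raising the temperature cannot help, because it does not change $F_\Sigma$.

## V. EXAMPLES

### A. Reaching Two Targets

Let $d=1$, $\gamma=1$, $\kappa>0$, and $c_{1,2}(x)=\frac{\kappa^2}{2(1+\kappa)}(x\mp\ell)^2$. Then $\psi_{1,2}=e^{-\kappa(x\mp\ell)^2/2}$ solves (1), and $\mu$ is a centered Gaussian that does not depend on $\ell$. Lemma 1 and (4) give
$$\mathcal I=\frac{\kappa^2\ell^2}{1+\kappa}+\text{const}(\kappa),\qquad \Delta=\kappa^2\ell^2.$$
Letting $\ell\to\infty$ and then $\kappa\to0$ gives $\mathcal I/\Delta\to1$.

### B. Reaching Two Lines

We now idealize the pushing task of [1], allowing the lines to meet at a small angle $\vartheta>0$. Let $\gamma=1$ and $c_i(q)=\frac12(e_i\cdot q)^2$, where $q\in\mathbb R^2$ and $e_1,e_2$ are the unit normals. The optimal cost of each task is independent of $\vartheta$.

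Under velocity control, Theorem 2 gives $\mathcal I\le0$ at every angle. The divergence between the two policies, in contrast, grows quadratically with $q$.

Under force control, $q'=q+v$ and $v'=v+a$. Let $(x_{jk})$ be the $2\times2$ Riccati solution for one line. The policy $\pi_+$, which counts the action penalty once, decouples along the eigenvectors of $e_1e_1^\top+e_2e_2^\top$. In the direction with eigenvalue $\sigma=1-\cos\vartheta$, the position is an autoregression with noise variance $(1+\sigma x_{22})^{-1}$ and characteristic polynomial
$$p(z)=(z-1)^2+\frac{\sigma}{1+\sigma x_{22}}\big(x_{12}z+x_{22}(z-1)\big).$$
Here $x_{22}>0$. Also $x_{12}>0$, because $\sigma=1$ gives the stable single-task loop. As $\sigma\to0$, the stationary variance is
$$\frac{1+p(0)}{(1+\sigma x_{22})(1-p(0))\,p(1)\,p(-1)}\sim\frac1{2\sigma^2x_{12}x_{22}}.$$
This direction contributes $\sigma/2$ times its variance to the cost, so interference grows at least as $\vartheta^{-2}$. Inertia therefore causes unbounded interference even when the rewards depend only on position.

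## VI. DISCUSSION AND FUTURE WORK

Under velocity control, convex skills that agree in the mean can be added safely, however large their divergence. With inertia, even a common goal and nearly equal mean actions do not ensure stability. These results suggest composing skills at the level of velocity commands, and adding their Q-functions rather than averaging them.

Our positive results assume exact Q-functions and deterministic dynamics, and the discounted guarantees refer to the stationary initial distribution. We do not know whether the bound of Proposition 1 holds for $\pi_+$ with three or more nonsymmetric convex tasks. It would also be useful to know how accurately a torque-controlled robot must track velocity commands to inherit these guarantees.

## APPENDIX

### A. Proof of Lemma 1

The transition density of $\pi_+$ is $\phi(s'-s)\psi(s')/P\psi(s)$. This is the conditional density of the symmetric law proportional to $\psi(s)\phi(s'-s)\psi(s')$. Both marginals of that law are proportional to $\psi P\psi$, which identifies $\mu$.

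Our confinement assumption gives $\mu$ a finite second moment. Every bounded $f\ge0$ that is not almost everywhere zero satisfies $|\log Pf(s)|\le C(1+|s|^2)$. The expectations below are therefore finite.

By (1), almost surely
$$r_{\mathcal C}(s,a)-\log\frac{\pi_+(a|s)}{\phi(a)}=\sum_i\big(g_i-\gamma V_i^*(s')\big)+\log P\psi(s).$$
Both $s$ and $s'$ have law $\mu$, so
$$J(\pi_+)=\sum_iJ_i^*+\mathbb E_\mu\Big[\log P\psi-\sum_i\log P\psi_i\Big].$$
This is the identity. Jensen's inequality gives the bound. ∎

### B. Proof of Theorem 1

*Arbitrary tasks.* The vectors $(G_1+G_2)/2$ and $\eta=(G_1-G_2)/2$ are independent, each with law $\mathcal N(0,I/2)$. Hence
$$P\psi_1\,P\psi_2=P_{1/2}h,\qquad h(x)=\mathbb E\,\psi_1(x+\eta)\psi_2(x-\eta).$$
Self-adjointness and the Cauchy–Schwarz inequality give
$$\int\psi\,P\psi_1P\psi_2=\langle P_{1/2}\psi,h\rangle\le\sqrt{Z(0)}\;\|h\|. \tag{6}$$

Let $\eta'$ be an independent copy of $\eta$. Then $Y=\eta+\eta'$ and $Y'=\eta-\eta'$ are independent standard Gaussians. Substituting $z=x-\eta$ and pairing the four factors differently,
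$$
\begin{aligned}
\|h\|^2&=\mathbb E\int\psi_1(x+\eta)\psi_2(x-\eta)\,\psi_1(x+\eta')\psi_2(x-\eta')\,dx\\
&=\mathbb E\int\big[\psi_1(z+Y)\psi_2(z)\big]\big[\psi_1(z+Y'+Y)\psi_2(z+Y')\big]\,dz\\
&=\mathbb EZ(Y).
\end{aligned}
$$
All integrands are nonnegative, so the interchanges are valid. Together with (6) and Lemma 1, this proves (3).

*A tangent bound.* Let $U(z,y)$ be finite, jointly convex, and of polynomial growth. Suppose it is differentiable in $y$ at $y=0$ for almost every $z$. Put $\Phi(y)=\int e^{-U(z,y)}dz$ and assume $\Phi(0)<\infty$. We claim that
$$\Phi(y)\le\Phi(0)\exp\big(-y\cdot\mathbb E\nabla_yU(z,0)\big), \tag{7}$$
where $z$ has density $e^{-U(z,0)}/\Phi(0)$.

Prékopa's theorem gives $\Phi(0)^{1+\epsilon}\ge\Phi(y)^\epsilon\,\Phi(-\epsilon y)$. With Jensen's inequality,
$$\log\frac{\Phi(y)}{\Phi(0)}\le-\frac1\epsilon\log\frac{\Phi(-\epsilon y)}{\Phi(0)}\le\mathbb E\,\frac{U(z,-\epsilon y)-U(z,0)}{\epsilon}.$$
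A log-concave density has all moments, and the difference quotients are monotone in $\epsilon$. Letting $\epsilon\downarrow0$ proves (7).

*Convex tasks.* Each $-\log\psi_i=c_i+g_i-\gamma V_i^*$ is finite, convex, and of polynomial growth. Put
$$b_i=\mathbb E_\mu\nabla\log\psi_i=\mathbb E\nabla_aQ_i^*.$$
Apply (7) to $\iint\psi(s)\phi(s'-s)\psi(s')\,ds\,ds'$, with $z=(s,s')$. Translating every $\psi_i$ by $y$ leaves the integral unchanged. Hence $1\le\exp(2y\cdot\sum_ib_i)$ for all $y$, which forces $\sum_ib_i=0$.

Translating only $\psi_1$ gives $Z(y)\le Z(0)e^{2b_1\cdot y}$, so $\mathbb EZ(G)\le Z(0)e^{2|b_1|^2}$. By (3),
$$\mathcal I\le|b_1|^2=\tfrac14|b_1-b_2|^2.$$
The comparison with $J^*_{\mathcal C}$ follows from (2). ∎

### C. Proof of Theorem 2

*The inequality.* Place the center of symmetry at the origin, and set
$$\Psi_i(x,\delta)=\psi_i(x-\delta)\,\psi_i(x+\delta).$$
This function is jointly log-concave and is even in $x$ and in $\delta$ separately. With $\delta_i=G_i/2$,
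$$\int\prod_i\psi_iP\psi_i=\mathbb E\int\prod_i\Psi_i(x+\delta_i,\delta_i)\,dx.$$
Fix the $\delta_i$. The function $(y_1,\dots,y_K)\mapsto\int\prod_i\Psi_i(x+y_i,\delta_i)\,dx$ is even and log-concave, so it is largest at zero. Using this, independence, and then the Gaussian correlation inequality $K-1$ times at each $x$, we obtain
$$\int\prod_i\psi_iP\psi_i\le\int\prod_i\mathbb E\,\Psi_i(x,G/2)\,dx\le\int\mathbb E\prod_i\Psi_i(x,G/2)\,dx=\int\psi P\psi.$$
Lemma 1 gives $\mathcal I\le0$, and (2) gives the factor $K$.

*Wide slabs.* For both lower bounds, take $\gamma=1$ and a basis $e_1,\dots,e_K$ of $\mathbb R^K$ consisting of unit vectors. Let $c_i(x)=0$ if $|e_i\cdot x|\le\ell$, and $c_i(x)=\infty$ otherwise. Then $\psi_i(x)\propto f_\ell(e_i\cdot x/\ell)$, where $f_\ell\ge0$ minimizes
$$\mathcal E_\ell(f)=\ell^2\int\big(1-e^{-|\xi|^2/2\ell^2}\big)|\hat f(\xi)|^2\,d\xi$$
over functions of unit norm supported on $[-1,1]$. The Fourier transform is unitary, so $\mathcal E_\ell(f)\le\frac12\|\nabla f\|^2$.

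We claim that $f_\ell\to f_\infty:=\cos(\pi x/2)\mathbf 1_{[-1,1]}$ in $L^2$. Comparison with $f_\infty$ gives $\mathcal E_\ell(f_\ell)\le\pi^2/8$. Thus $\int_{|\xi|>M}|\hat f_\ell|^2=O(M^{-2})$ uniformly for $\ell\ge M$. The $\hat f_\ell$ are also uniformly bounded and equicontinuous, so every sequence $\ell\to\infty$ has a subsequence along which $f_\ell$ converges in $L^2$. By Fatou's lemma, the limit is a nonnegative function $f\in H_0^1(-1,1)$ with $\|f\|=1$ and $\|f'\|^2\le\pi^2/4$. The only such function is $f_\infty$.

Now consider a policy proportional to $\phi(a)u(s+a)$, where $u\ge0$ is bounded and supported in the intersection of the slabs. Its stationary law is proportional to $uPu$. By Jensen's inequality, its cost satisfies
$$|J|=\mathbb E\log\frac u{Pu}\ge\log\frac{\langle u,Pu\rangle}{\|Pu\|^2}\ge\frac{\langle u,(P-P_2)u\rangle}{\|u\|^2}.$$
If $u(\ell\,\cdot)\to u_\infty\ne0$ in $L^2$, Fatou's lemma in Fourier space gives
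$$\liminf_{\ell\to\infty}\ell^2|J|\ge\frac{\|\nabla u_\infty\|^2}{2\|u_\infty\|^2}. \tag{8}$$
The variational formula for the top eigenvalue $e^{J_{\mathcal C}^*}$ gives
$$\limsup_{\ell\to\infty}\ell^2|J_{\mathcal C}^*|\le\tfrac12\lambda_1(\Omega), \tag{9}$$
where $\lambda_1(\Omega)$ is the first Dirichlet eigenvalue of $\Omega=\{x:|e_i\cdot x|<1\text{ for all }i\}$.

*Sharpness of $K$.* For $\pi_+$ we have $u_\infty=\prod_if_\infty(e_i\cdot x)$. In the coordinates $e_i\cdot x$, the cross terms of $\|\nabla u_\infty\|^2$ vanish because $\int f_\infty f_\infty'=0$. The right side of (8) is therefore $K\pi^2/8$ for every basis.

Let all the $e_i$ approach one unit vector $e$ while remaining independent. Then $\Omega$ eventually contains each compact subset of $\{|e\cdot x|<1\}$, so $\limsup\lambda_1(\Omega)\le\pi^2/4$. By (8) and (9), the ratio of costs comes arbitrarily close to $K$.

*Averaging.* Take $K=2$ and $e_1\perp e_2$. Then $P\psi=P\psi_1P\psi_2$, so $\psi$ is the principal eigenfunction of the compound task and $\pi_+$ is optimal. For $\pi_\Sigma$ we have $u_\infty=\sqrt{f_\infty(x_1)f_\infty(x_2)}$, where convergence follows from $|\sqrt a-\sqrt b|^2\le|a-b|$. Since $\int_{-1}^1(f_\infty')^2/f_\infty=\infty$, the right side of (8) is infinite. The right side of (9) is finite. ∎

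### D. Proof of Proposition 1

The proof of Lemma 1 applies with $P_{1/K}\psi$ in place of $P\psi$. Define
$$\Phi(y_1,\dots,y_K)=\int\psi\;P_{1/K}\Big[\prod_i\psi_i(\cdot+y_i)\Big].$$
The mean $\bar G$ of $G_1,\dots,G_K$ has law $\mathcal N(0,I/K)$ and is independent of $\eta=(G_i-\bar G)_i$. Hence $\int\prod_i\psi_iP\psi_i=\mathbb E\Phi(\eta)$.

By (7), $\Phi(y)\le\Phi(0)\exp\sum_ib_i\cdot y_i$, where $b_i=\mathbb E\nabla_aQ_i^*$. The covariance of $\eta$ is at most the identity, so
$$\mathcal I\le\log\frac{\mathbb E\Phi(\eta)}{\Phi(0)}\le\frac12\sum_i|b_i|^2.\qquad∎$$

### E. Proof of Theorem 3

Call $(X,R)$ a *task pair* if $X$ is the Riccati solution of a quadratic task with penalty $R$. For $X,R\succ0$, this holds exactly when some $F$ satisfies
$$(A-BF)^\top X(A-BF)+F^\top RF\prec X. \tag{10}$$
Indeed, $F(X,R)$ minimizes the left side in the semidefinite order, and the resulting gap is $W$.

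**Case $n>m\ge2$.** Choose coordinates $s=(q,v)$ in which $B=\binom0I$. Then $q'=A_{11}q+A_{12}v$, and the action can set $v'$ freely. The pair $(A_{11},A_{12})$ is controllable, so $A_{12}\ne0$.

Take any $L$ for which $N=A_{11}+A_{12}L$ is stable, and any $M\succ0$. Let $S-N^\top SN=I$, put $w=v-Lq$, and define $X\succ0$ by
$$s^\top Xs=w^\top Mw+\epsilon\,q^\top Sq.$$
Under the feedback that sets $v'=Lq'$, this form decreases by
$$w^\top Mw+\epsilon\big(|q|^2-2q^\top N^\top SA_{12}w-w^\top A_{12}^\top SA_{12}w\big),$$
which is positive definite for small $\epsilon>0$. By (10), $(\kappa X,R)$ is a task pair for any fixed $R$ and all large $\kappa$. As $\kappa\to\infty$, its optimal gain tends to this feedback.

Compose two such tasks, built from $(L_1,M_1)$ and $(L_2,M_2)$ with the same $\kappa$. Whether $R$ is counted once or twice, the limiting feedback sets $v'=L_\Sigma q'$, where
$$L_\Sigma=L_1+T(L_2-L_1),\qquad T=(M_1+M_2)^{-1}M_2.$$
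Every $T=Y^{-1}DY$ with $D$ diagonal and $0\prec D\prec I$ arises in this way: take $M_2=Y^\top DY$ and $M_1=Y^\top(I-D)Y$.

Choose distinct coordinate vectors $x,y\in\mathbb R^m$ with $z=A_{12}x\ne0$. Fix a stabilizing $L_1$ and put $L_2=L_1+\delta yz^\top$, with $\delta>0$ small enough to preserve stability. Let $T=D+\tau xy^\top$, where $D$ has distinct diagonal entries in $(0,1)$. This matrix is triangular and similar to $D$. The limiting closed loop has trace
$$\operatorname{tr}(A_{11}+A_{12}L_\Sigma)=\text{const}+\tau\delta|z|^2,$$
so its spectral radius is unbounded in $\tau$. The two limiting constituent gains differ by $O(\delta)$, independently of $\tau$. Choosing $\delta,\tau,\epsilon,\kappa$ in this order proves all claims for this case.

**Case $m=n$.** Change action coordinates so that $B=I$. With $X=\sum_iX_i$ and $R=\sum_iR_i$, the composed closed loop is $(X+R)^{-1}RA$.

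Suppose $A=\lambda I$. The Riccati equation gives $X_i\succ\lambda^2(X_i^{-1}+R_i^{-1})^{-1}$, which is equivalent to $X_i+R_i\succ\lambda^2R_i$. This inequality is preserved by addition. Every eigenvalue $\sigma$ of $(X+R)^{-1}R$ therefore satisfies $0<\sigma<1$ and $\lambda^2\sigma<1$. Hence $|\lambda\sigma|<1$.

Otherwise, choose a real $c\neq0$ that is not an eigenvector of $A^\top$. By the eigenvector test for controllability, the system remains controllable with actions restricted to $c^\perp$. So some $F$ has $c^\top F=0$ and $A-F$ stable. Choose $S\succ0$ with $(A-F)^\top S(A-F)+F^\top F\prec S$. By (10), $(\epsilon S,\,cc^\top+\epsilon I)$ is a task pair for every $\epsilon>0$.

Next choose $x$ with $c^\top x=1$ and $c^\top Ax=2$, and let $\Pi$ be the orthogonal projector onto $x^\perp$. Taking $F=A$ in (10) shows that $(\Pi+\epsilon I,\,\epsilon^2I)$ is a task pair for small $\epsilon$. As $\epsilon\to0$, the composed closed loop of these two tasks tends to
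$$(\Pi+cc^\top)^{-1}cc^\top A=xc^\top A,$$
which has eigenvalue $2$.

**Case $m=1$.** Let $\chi$ and $p$ be the characteristic polynomials of $A$ and of a task's optimal closed loop, and put $H=R+B^\top XB$. The return-difference identity [11], [15] is
$$H|p(z)|^2=R|\chi(z)|^2+\zeta(z)^*W\zeta(z),\qquad|z|=1,$$
where the entries of $\zeta(z)=\chi(z)(zI-A)^{-1}B$ form a basis of the polynomials of degree less than $n$. It follows that a real, monic, stable $p$ of degree $n$ belongs to a task with $H=1$ and $R=\theta>0$ exactly when
$$p(0)=\theta\chi(0)\quad\text{and}\quad|p|^2>\theta|\chi|^2\text{ on the unit circle}. \tag{11}$$
Necessity follows from positivity and the coefficient of $z^n$. Conversely, under (11), $|p|^2-\theta|\chi|^2$ is a positive cosine polynomial of degree less than $n$. Subtracting a small multiple of $|\zeta|^2$ and applying Fejér–Riesz factorization writes it as $\zeta^*W\zeta$ with $W\succ0$. Uniqueness of the monic stable spectral factor then identifies $p$ and gives $H=1$.

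The closed-loop polynomial is affine in the gain, so composition gives $\sum_iH_ip_i/\sum_iH_i$. Scaling a reward scales $H_i$ without changing its polynomial. The system is therefore composable exactly when the set $\mathcal O$ of optimal polynomials has a convex hull consisting of stable polynomials.

*Dimension two.* Stable monic quadratics form a convex set, so the system is composable.

*Dimension at least four.* For small $\theta$, the polynomials $z^{n-3}(z\pm\frac34)^3+\theta\chi(0)$ are stable and satisfy (11). Their average tends to $z^{n-2}(z^2+\frac{27}{16})$, which has roots outside the closed unit disk.

*Dimension three.* If $\chi(0)=0$, every member of $\mathcal O$ is $z$ times a stable quadratic, so the system is composable. Otherwise we may assume $\chi(0)>0$, since negating $A$ negates every closed loop.

Write $p=z^3+p_2z^2+p_1z+p_0$. By Jury's criterion [15], $p$ is stable exactly when $p(1)>0>p(-1)$, $|p_0|<1$, and
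$$j(p):=1-p_0^2-p_1+p_0p_2>0.$$
Put $h(p)=p_1+2p_0$ and consider the convex set
$$\mathcal T=\{p:\ p_0>0,\ \ p(1)>0>p(-1),\ \ h(p)\le1\}.$$
Its members satisfy $p_1>-1$, and hence $p_0<1$. They also satisfy
$$j(p)=(1+p_0)(1-h(p))+p_0\,p(1)>0,$$
so they are stable. The members with $h(p)=1$ are precisely $(z-1)^2(z+t)+\beta z^2$ with $0<t<1$ and $0<\beta<4(1-t)$. By (11), test (5) says exactly that $\mathcal O$ avoids the plane $h=1$.

The set $\mathcal O$ is open by (11), and it is connected because it is a continuous image of the convex set of pairs $(W,R)$. By (11) it also contains $zk(z)+\epsilon$ for every stable monic quadratic $k$ and all small $\epsilon>0$. Its closure therefore contains $z^3$ and $z(z-1)^2$.

If $\mathcal O$ avoids the plane, connectedness gives $\mathcal O\subset\mathcal T$, and the system is composable. If it meets the plane, openness gives $p\in\mathcal O$ with $h(p)>1$. For small $\epsilon>0$,
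$$j\big((1-\epsilon)z(z-1)^2+\epsilon p\big)=\epsilon\,(1-h(p))+O(\epsilon^2)<0.$$
This remains true when $z(z-1)^2$ is replaced by a sufficiently close member of $\mathcal O$. The resulting composition of two tasks lies outside the closure of the stable polynomials, so it has a root of modulus greater than one. ∎
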